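# The Minimax Constant of Adversarial Bandits Is Half the Largest Hermite Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading constant of the minimax pseudo-regret in adversarial multi-armed bandits, for every number of arms. With $K$ arms, $T$ rounds, rewards in $[0,1]$ and an adaptive adversary, the minimax pseudo-regret is
$$\tfrac12 h_K\sqrt T\pm O\big(K\log(2+T/K)\big),$$
where $h_K$ is the largest zero of the Hermite polynomial $\mathrm{He}_K$. The leading term is $\sqrt T/2$ for two arms, $\sqrt{3T}/2$ for three arms, and $(1+o(1))\sqrt{KT}$ for many arms. More generally, we determine which vectors of regrets against individual arms are achievable, up to the same error. The algorithm follows the gradient of the largest root of a matching polynomial. The matching adversary is built from an eigenvector associated with that root.

**Keywords:** adversarial bandit, minimax regret, matching polynomial, Hermite polynomial

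## 1 Introduction

In the adversarial multi-armed bandit problem (Auer et al., 2002), a learner picks one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. The rewards are set by an adversary who may react to the learner's earlier choices. A standard performance measure is the *pseudo-regret*: the largest expected advantage of a fixed arm over the learner (Bubeck and Cesa-Bianchi, 2012).

The minimax pseudo-regret has order $\sqrt{KT}$ (Audibert and Bubeck, 2009). Its leading constant has remained unknown. The best general upper bound we know has leading term $\sqrt{2KT}$ (Zimmert and Lattimore, 2019), about ten times the textbook lower bound (Cesa-Bianchi and Lugosi, 2006). To our knowledge, the constant was not known even for two arms. Under full information, the corresponding constant for two experts goes back to Cover (1965).

In this work, we determine the bandit constant in closed form for all $K$.

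**Main Contribution.** We introduce a potential function, the largest root of a matching polynomial, and use it to construct both an algorithm and an adversary. Our results are as follows.

- The minimax pseudo-regret against adaptive adversaries is $\frac12h_K\sqrt T$, up to an explicit error of order $K\log(2+T/K)$ (Corollary 3). The relative error vanishes whenever $T/K\to\infty$, whether $K$ is fixed or growing.
- The upper and lower bounds continue to match when each arm has its own regret budget (Theorems 1 and 2). This identifies the asymptotic Pareto frontier of regret guarantees (Corollary 4).
- For large $K$, i.i.d. rewards are strictly easier in the leading constant (Proposition 5). Hence no lower bound based on i.i.d. instances can be tight.

Our lower bound uses the adaptivity of the adversary. For oblivious adversaries, we improve the upper bound and locate the many-armed constant within a factor of two, but we do not determine it.

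### 1.1 Related Works

**Minimax Regret in Adversarial Bandits.** Auer et al. (2002) prove an upper bound of order $\sqrt{KT\log K}$ and a lower bound of $\frac1{20}\min\{\sqrt{KT},T\}$. Audibert and Bubeck (2009) remove the logarithm, and Audibert et al. (2014) obtain $2\sqrt{2KT}$ by mirror descent. Lattimore and Szepesvári (2019) obtain $\sqrt{2KT}$ by a Bayesian argument. That argument tracks the posterior of the best arm, following Russo and Van Roy (2016). Lattimore and György (2021) study its duality with mirror descent. We use the same posterior to prove a lower bound.

**Comparison with Zimmert and Lattimore (2019).** Their algorithm is the closest to ours. It combines the $1/2$-Tsallis regularizer with estimates centered at $1/2$, treats arms of very small probability separately, and has regret $\sqrt{2KT}+O(K)$. We adopt the centering and a similar separate treatment. Our regularizer is different, and our learning rate increases as the horizon approaches.

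**Exact Constants.** Sharp results for a small number of experts include Cover (1965), Gravin et al. (2016), Abbasi-Yadkori et al. (2017) and Bayraktar et al. (2020). Drenska and Kohn (2020) describe the limiting experts game by a partial differential equation. Kobzar and Kohn (2022) apply such methods to a symmetric two-armed stochastic bandit. Koolen (2013) determines the Pareto regret frontier for two experts, and Lattimore (2015) determines it up to constant factors for stochastic bandits.

**Matching Polynomials.** The real-rootedness of matching polynomials is due to Heilmann and Lieb (1972), and the path tree is due to Godsil (1981). We include proofs of the versions we need. Largest roots of such polynomials are central to Marcus et al. (2015). Allen-Zhu et al. (2015) connect related barrier arguments to the $\ell_{1/2}$ regularizer.

## 2 Preliminaries

### 2.1 Adversarial Multi-Armed Bandits

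Let $K\ge2$ and $T\ge1$ be known. In round $t$, the adversary chooses $x_t\in[0,1]^K$ and the learner simultaneously chooses $I_t\in[K]$. The learner then observes $x_{t,I_t}$. Both may randomize, using independent sources of randomness.

An *adaptive* adversary may base $x_t$ on all earlier actions and rewards. An *oblivious* adversary chooses all rewards before play begins. The pseudo-regret against arm $i$ is
$$\mathrm{Reg}_i:=\mathbb E\sum_{t=1}^T(x_{t,i}-x_{t,I_t}).$$
For a vector of budgets $B\in\mathbb R^K$, define
$$V_T(B):=\inf_{\text{learner}}\ \sup_{\text{adaptive adversary}}\ \max_{i\in[K]}\ (\mathrm{Reg}_i-B_i).$$
The *minimax pseudo-regret* is $R_{K,T}:=V_T(0)$. We write $R^{\rm obl}_{K,T}$ and $R^{\rm iid}_{K,T}$ for its analogues with oblivious adversaries and with rewards that are i.i.d. over time.

### 2.2 Definitions and Notations

The Hermite polynomials are defined by $\mathrm{He}_0=1$, $\mathrm{He}_1=x$ and $\mathrm{He}_{n+1}=x\,\mathrm{He}_n-n\,\mathrm{He}_{n-1}$. The largest zero of $\mathrm{He}_K$ is $h_K$. We write $S-j$ for $S\setminus\{j\}$, $e_j$ for a standard basis vector, and $\mathbf 1_D$ for the indicator vector of $D$. Throughout,
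$$y_{t,i}:=2x_{t,i}-1\in[-1,1],\qquad \tau_t:=T+20K+1-t,\qquad L:=\ln\Big(1+\frac T{20K}\Big).$$
Note that $\tau_t>40$ for $t\le T$ and that $\sum_{t=1}^T1/\tau_t\le L$.

## 3 Root Potential

A *matching* in $S\subseteq[K]$ is a collection of disjoint two-element subsets of $S$.

**Definition (Root potential).** For $G\in\mathbb R^K$, $\tau>0$ and $S\subseteq[K]$, let
$$P_S(x):=\sum_{\text{matchings }M\text{ in }S}(-\tau)^{|M|}\prod_{i\in S\text{ unmatched by }M}(x-G_i),$$
with $P_\emptyset=1$. Write $P:=P_{[K]}$ and $P_{-i}:=P_{[K]-i}$. The **root potential** $F(G,\tau)$ is the largest root of $P$.

All roots of $P$ are real (Lemma 6). In our application, $G$ holds the estimated cumulative rewards and $\tau$ is approximately the remaining time.

**Basic identities.** Differentiating, and separately classifying matchings by the partner of $j\in S$, gives
$$P_S'=\sum_{i\in S}P_{S-i},\qquad P_S=(x-G_j)P_{S-j}-\tau P'_{S-j}.\tag{1}$$
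For $G=0$ and $\tau=1$, this is the Hermite recurrence. Together with the definition, it gives, for $c>0$ and $s\in\mathbb R$,
$$F(0,\tau)=h_K\sqrt\tau,\qquad F(cG,c^2\tau)=cF(G,\tau),\qquad F(G+s\mathbf 1_{[K]},\tau)=F(G,\tau)+s.\tag{2}$$

## 4 Algorithm: FTLR

The algorithm samples an arm from the gradient of $F$ in $G$. It updates $G$ by importance weighting, except that arms far behind receive the largest possible reward.

> **Algorithm 1: FTLR (Follow the Largest Root)**
>
> **Input:** budgets $B\in\mathbb R^K$. Set $G_1=-2B$.
>
> **For** $t=1,\dots,T$:
> 1. Form the polynomials at $(G_t,\tau_t)$ and compute $F_t=F(G_t,\tau_t)$.
> 2. Set $p_{t,i}=P_{-i}(F_t)/P'(F_t)$ and $D_t=\{i:F_t-G_{t,i}>\tau_t/4\}$.
> 3. Draw $I_t\sim p_t$ and observe $y_{t,I_t}$.
> 4. For $i\in D_t$, set $G_{t+1,i}=G_{t,i}+1$.
> 5. For $i\notin D_t$, set $G_{t+1,i}=G_{t,i}+\mathbb 1\{I_t=i\}\,y_{t,i}/p_{t,i}$.

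**Computation.** Matchings need not be enumerated. With $Q_S=\prod_{i\in S}(x-G_i)$, we have
$$P_S=\sum_{k\ge0}\frac{(-\tau/2)^k}{k!}\,Q_S^{(2k)}.$$
Each round therefore requires $\mathrm{poly}(K)$ arithmetic operations and the largest root of one real-rooted polynomial.

## 5 Main Results

Section 5.1 gives matching bounds for arbitrary budgets, and Section 5.2 specializes them. Section 5.3 considers weaker adversaries.

### 5.1 Regret Bounds for Arbitrary Budgets

**Theorem 1.** *For every $B\in\mathbb R^K$, every adaptive adversary and every arm $i$, FTLR satisfies*
$$\mathrm{Reg}_i\le B_i+F(-B,T/4)+5K+84KL.$$

**Theorem 2.** *For every $B\in\mathbb R^K$ and every learner, there exist an adaptive adversary with rewards in $\{0,1\}$ and an arm $i$ such that*
$$\mathrm{Reg}_i\ge B_i+F(-B,T/4)-5K-2KL.$$

**Discussion of Theorems 1 and 2.** The theorems show that $F(-B,T/4)$ is the value $V_T(B)$ of the game, up to an error that is logarithmic in $T$ and independent of $B$. We have not optimized the constants in this error. The proofs are in Appendices B and C.

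### 5.2 Corollaries for Specific Budgets

Taking $B=0$ gives the minimax constant.

**Corollary 3.** *For all $K\ge2$ and $T\ge1$,*
$$\Big|R_{K,T}-\tfrac12h_K\sqrt T\Big|\le5K+84KL.$$
*Hence $R_{K,T}\sim\frac12h_K\sqrt T$ as $T/K\to\infty$, uniformly in $K$. If also $K\to\infty$, then $R_{K,T}\sim\sqrt{KT}$.*

| $K$ | $2$ | $3$ | $4$ | $5$ | $K\to\infty$ |
|---|---|---|---|---|---|
| $\lim_{T\to\infty}R_{K,T}/\sqrt T$ | $\frac12$ | $\frac12\sqrt3$ | $\frac12\sqrt{3+\sqrt6}$ | $\frac12\sqrt{5+\sqrt{10}}$ | $(1+o(1))\sqrt K$ |

Next, fix $K$. Call $b\in\mathbb R^K$ *achievable* if there are learners with $\mathrm{Reg}_i\le b_i\sqrt T+o(\sqrt T)$ for every $i$, uniformly over adaptive adversaries.

**Corollary 4.** *A vector $b$ is achievable if and only if, for every $S\subseteq[K]$,*
$$\sum_{\text{matchings }M\text{ in }S}\Big(-\frac14\Big)^{|M|}\prod_{i\in S\text{ unmatched by }M}b_i\ \ge\ 0.$$

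For two arms, the achievable vectors are the positive ones with $4b_1b_2\ge1$. For three arms, they are the positive ones with $4b_1b_2b_3\ge b_1+b_2+b_3$.

### 5.3 Regret Bounds for Weaker Adversaries

**Proposition 5.**

*(i) For all $K$ and $T$, $R^{\rm iid}_{K,T}\le\sqrt{KT/2}+K$.*

*(ii) As $K\to\infty$ and $T/K\to\infty$,*
$$\big(\tfrac12-o(1)\big)\sqrt{KT}\le R^{\rm obl}_{K,T}\le(1+o(1))\sqrt{KT}.$$

**Discussion of Proposition 5.** With many experts and full information, i.i.d. coin flips are asymptotically the worst case (Cesa-Bianchi and Lugosi, 2006). Part (i) and Corollary 3 show that this fails under bandit feedback. The proof of part (i) uses the $c/N$ exploration bonus of Lee and Oh (2025) and the last-pull argument of Lee and Oh (2026).

## 6 Proof Sketch

Write $p=\nabla F$ for the gradient in $G$, and let $\kappa_j=\partial_j^2F/(2p_j^2)$. Both theorems rest on the identity
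$$\partial_\tau F=\frac12\sum_j\frac{\partial_j^2F}{\partial_jF}=\sum_jp_j\kappa_j,$$
which the root potential satisfies exactly.

For the upper bound, suppose the learner pulls arm $j$ and observes $y$. Then $G_j$ changes by $y/p_j$, so $F$ rises by approximately $y+\kappa_jy^2$. The first term is the learner's reward. The second averages to at most $\partial_\tau F$, and is cancelled when $\tau$ decreases by one. Thus $F$ minus the learner's cumulative reward is nearly a supermartingale. Since $F\ge\max_iG_i$, its initial value bounds the regret.

For the lower bound, the adversary draws a hidden arm and tracks its posterior given the learner's observations. It writes this posterior as $\nabla F(G,\tau)$ and chooses rewards so that pulling arm $j$ has two effects:

- The learner incurs regret approximately $\partial_\tau F+\kappa_j$.
- The concave dual of $F$, evaluated at the posterior, falls by at most approximately the same amount.

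No choice of arm then helps the learner. To construct these rewards, we represent $F$ as the top eigenvalue of a matrix on a tree. The loss in the dual potential is bounded by a quadratic form on the edges of the tree, which we evaluate exactly (Lemma 8).

## 7 Conclusion

We determined the leading term of the minimax pseudo-regret against adaptive adversaries for every number of arms, together with the asymptotic frontier of per-arm guarantees. Both are described by the largest root of a matching polynomial. The exact constant for oblivious adversaries remains open, as does the exact cost of not knowing the horizon.

## Appendix A. Properties of the Root Potential

Throughout this appendix, we fix $(G,\tau)$ and write $F=F(G,\tau)$.

### A.1 Roots and Derivatives

**Lemma 6 (Heilmann and Lieb, 1972).** *For nonempty $S$, all roots of $P_S$ are real. If $F_S$ denotes the largest, then $F_S>F_{S-j}$ whenever $|S|\ge2$ and $j\in S$.*

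*Proof.* Let $\operatorname{Im}x>0$. We show by induction on $|S|$ that $\operatorname{Im}(P_S/P_{S-j})>0$, and in particular $P_S(x)\ne0$. By (1),
$$\frac{P_S}{P_{S-j}}=x-G_j-\tau\sum_{l\in S-j}\frac{P_{S-j-l}}{P_{S-j}}.$$
Each ratio in the sum has negative imaginary part by the induction hypothesis, which proves the claim. Since the coefficients are real, all roots are real.

The second statement also follows by induction. At $x=F_{S-j}$, every $P_{S-j-l}(x)$ is positive, so $P_S(x)=-\tau\sum_lP_{S-j-l}(x)<0$. Since $P_S$ is monic, it has a larger root. ∎

It follows that $F>\max_iG_i$, that $P_S(F)>0$ for every $S\subsetneq[K]$, and that $P'(F)>0$. By the implicit function theorem, $F$ is smooth. With all polynomials evaluated at $F$, define
$$p_i:=\frac{P_{-i}}{P'},\qquad a_i:=\frac{F-G_i}{\tau}=\frac{P_{-i}'}{P_{-i}},\qquad \gamma:=\frac{P''}{2P'},\qquad \kappa_i:=a_i-\gamma.$$
The two expressions for $a_i$ agree by (1) and $P(F)=0$. Since $\partial_{G_i}P=-P_{-i}$, we have $p=\nabla F$. By (1), $p$ is a probability vector with positive entries, and
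$$\sum_ip_ia_i=2\gamma,\qquad \sum_ip_i\kappa_i=\gamma>0.\tag{3}$$

### A.2 The Path Tree

Fix an arm $j$. The vertices of the tree $\mathcal T_j$ are the sequences of distinct arms that begin with $j$. Its root is $o=(j)$, and the parent of any other vertex is obtained by deleting the last entry. For a vertex $v$, let $\ell(v)$ be its last entry, $d(v)$ its depth, and $S(v)$ the set of arms absent from it. Only the root has $\ell(v)=j$.

Let $\mathbf A$ be the adjacency matrix of $\mathcal T_j$, and define
$$\mathbf H:=\operatorname{diag}(G_{\ell(v)})+\sqrt\tau\,\mathbf A,\qquad \phi_v(x):=\tau^{d(v)/2}P_{S(v)}(x),\qquad \psi:=\frac{\phi(F)}{\|\phi(F)\|}.$$
All entries of $\psi$ are positive. The *marginal* of a unit vector $\xi$ on $\mathcal T_j$ is the probability vector $\big(\sum_{v:\ell(v)=i}\xi_v^2\big)_{i\in[K]}$. Sums over $uv$ below range over the edges of $\mathcal T_j$, each counted once.

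**Lemma 7.** *For every choice of $j$:*

*(i) $F$ is the largest eigenvalue of $\mathbf H$, with eigenvector $\psi$, and the marginal of $\psi$ is $p$. In particular, $F$ is convex in $G$.*

*(ii) $\|\mathbf A\|=h_K$ and $\sqrt{K-1}\le h_K\le2\sqrt{K-1}$.*

*(iii) $\sum_ip_ia_i^2\le h_K^2/\tau$.*

*Proof.* (i) For $v\ne o$ with $\ell(v)=i$, the $v$-th entry of $(x-\mathbf H)\phi(x)$ is
$$\tau^{d(v)/2}\big[(x-G_i)P_{S(v)}-\tau P'_{S(v)}-P_{S(v)\cup\{i\}}\big].$$
The three terms come from $v$, its children and its parent. Their sum vanishes by (1). At the root, the parent term is absent. Hence
$$(x-\mathbf H)\phi(x)=P(x)\,e_o.\tag{4}$$
In particular, $\mathbf H\psi=F\psi$.

For any function $f$ on the vertices, let $f\psi$ denote the entrywise product. The eigenvector equation gives
$$\big((F-\mathbf H)(f\psi)\big)_v=\sqrt\tau\sum_{u\sim v}\psi_u(f_v-f_u),\tag{5}$$
and therefore
$$\langle f\psi,(F-\mathbf H)(f\psi)\rangle=\sqrt\tau\sum_{uv}\psi_u\psi_v(f_u-f_v)^2\ge0.\tag{6}$$
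Every vector has the form $f\psi$, so $F$ is the largest eigenvalue. Convexity follows because $\mathbf H$ is affine in $G$.

With $\psi$ held fixed, $G'\mapsto\psi^\top\mathbf H(G')\psi$ is an affine lower bound on $F(\cdot,\tau)$ that is tight at $G$. Its gradient is the marginal of $\psi$, which must therefore equal $\nabla F=p$.

(ii) Taking $G=0$ and $\tau=1$ in (i) shows that the largest eigenvalue of $\mathbf A$ is $h_K$. A tree is bipartite, so the spectrum is symmetric and $\|\mathbf A\|=h_K$. The root has $K-1$ neighbors, so $h_K\ge\|\mathbf Ae_o\|=\sqrt{K-1}$.

Distinct vertices with the same last entry have distinct parents. Thus, for a unit vector $\xi$ with marginal $q$, the Cauchy–Schwarz inequality gives
$$\xi^\top\mathbf A\xi=2\sum_{i\ne j}\ \sum_{v:\ell(v)=i}\xi_v\,\xi_{\mathrm{parent}(v)}\le2\sum_{i\ne j}\sqrt{q_i}\le2\sqrt{K-1}.$$

(iii) The eigenvector equation reads $\tau a_{\ell(v)}\psi_v=\sqrt\tau(\mathbf A\psi)_v$. Squaring and summing gives $\sum_ip_ia_i^2=\|\mathbf A\psi\|^2/\tau\le h_K^2/\tau$. ∎

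**Lemma 8.** *On $\mathcal T_j$, define $f_v:=P'_{S(v)}(F)/P_{S(v)}(F)$. Then*
$$0\le f_v\le f_o=a_j,\qquad \sum_v\psi_v^2f_v=\gamma,\qquad \sqrt\tau\sum_{uv}\psi_u\psi_v(f_u-f_v)^2=\kappa_j.$$
*In particular, $0\le\kappa_j\le a_j$ and $0<\gamma\le a_j$.*

*Proof.* Differentiate (4) once and twice in $x$, and evaluate at $F$:
$$\phi+(F-\mathbf H)\phi'=P'e_o,\qquad 2\phi'+(F-\mathbf H)\phi''=P''e_o.\tag{7}$$
Here $\phi'=f\phi$ and $\phi_o=P_{-j}$. Taking inner products with $\phi$ gives
$$\|\phi\|^2=P'P_{-j},\qquad 2\langle\phi,\phi'\rangle=P''P_{-j}.$$
Hence $\sum_v\psi_v^2f_v=\langle\phi,\phi'\rangle/\|\phi\|^2=\gamma$.

The inner product of the first equation in (7) with $\phi'$ gives
$$\frac{\langle\phi',(F-\mathbf H)\phi'\rangle}{\|\phi\|^2}=\frac{P'P'_{-j}}{P'P_{-j}}-\gamma=\kappa_j.$$
By (6), this is the claimed identity for the sum over edges.

We have $f_v\ge0$ by (1) and Lemma 6. For $v\ne o$, the first equation in (7) and (5) give $\sum_{u\sim v}\psi_u(f_v-f_u)<0$. So every vertex other than the root has a neighbor with a larger value of $f$, and the maximum of $f$ is at the root.

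Finally, the sum over edges shows that $\kappa_j=a_j-\gamma\ge0$, and $\gamma>0$ by (3). ∎

### A.3 The Dual Potential

For a probability vector $q$, define $\Phi(q)$ by
$$\sqrt\tau\,\Phi(q):=\inf_{G'\in\mathbb R^K}\{F(G',\tau)-\langle q,G'\rangle\}.\tag{8}$$
By (2), $\Phi$ does not depend on $\tau$.

**Lemma 9.**

*(i) $0\le\Phi(q)\le h_K$.*

*(ii) If a unit vector $\xi$ on $\mathcal T_j$ has marginal $q$, then $\Phi(q)\ge\xi^\top\mathbf A\xi$.*

*(iii) For $q=p=\nabla F(G,\tau)$, the infimum in (8) is attained at $G$, and $\Phi(p)=\psi^\top\mathbf A\psi=2\sqrt\tau\,\gamma$.*

*(iv) Every probability vector with positive entries equals $\nabla F(G',\tau)$ for some $G'$.*

*Proof.* For (i), use $F(G',\tau)\ge\max_iG'_i$ for the lower bound and $G'=0$ for the upper bound.

For (ii), Lemma 7(i) gives $F(G',\tau)\ge\langle q,G'\rangle+\sqrt\tau\,\xi^\top\mathbf A\xi$ for every $G'$.

For (iii), the infimum is attained at $G$ by convexity. Its value $F-\langle p,G\rangle$ equals $\sqrt\tau\,\psi^\top\mathbf A\psi$ by Lemma 7(i). It also equals $\tau\sum_ip_ia_i=2\tau\gamma$ by (3).

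For (iv), the objective in (8) is unchanged when a constant is added to all coordinates. On the set $\{\max_iG'_i=0\}$, it is at least $\sum_iq_i|G'_i|$. It therefore has a global minimizer, at which $\nabla F=q$. ∎

## Appendix B. Proof of Theorem 1

We first bound the effect of one importance-weighted update.

**Lemma 10.** *If $a_j\le1/4$ and $|y|\le1$, then*
$$F+y\ \le\ F\big(G+(y/p_j)e_j,\tau\big)\ \le\ F+y+\kappa_j+12a_j^2.$$

*Proof.* The lower bound follows from convexity. For the upper bound, write $a=a_j$ and $\kappa=\kappa_j$. Let $r_1,\dots,r_{K-1}$ be the roots of $P_{-j}$, and put $d_l=F-r_l>0$. Since $a=\sum_l1/d_l$, every $d_l$ is at least $1/a\ge4$. By (1),
$$g(x):=\frac{P(x)}{P_{-j}(x)}=x-G_j-\tau\sum_l\frac1{x-r_l}.$$
This function is strictly increasing for $x>\max_lr_l$. Differentiating the ratio at $F$ gives
$$g(F)=0,\qquad g'(F)=\frac1{p_j},\qquad \tau\sum_l\frac1{d_l^3}=-\frac{g''(F)}2=\frac\kappa{p_j}.$$

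Set $\delta=y+\kappa(1+12a)$. Since $0\le\kappa\le a$, we have $-1\le\delta\le1+a+12a^2$. Then
$$p_j\,g(F+\delta)=\delta-\delta^2p_j\tau\sum_l\frac1{d_l^2(d_l+\delta)}\ \ge\ \delta-\kappa\,\delta^2\max_l\frac{d_l}{d_l+\delta}.$$
We claim that $\delta^2\max_l\frac{d_l}{d_l+\delta}\le1+12a$.

- If $\delta<0$, the left side is at most $1/(1-a)\le1+12a$.
- If $\delta\ge0$, it is at most $(1+a+12a^2)^2$. This convex function of $a$ agrees with $1+12a$ at $a=0$ and at $a=1/4$, so it is no larger in between.

Thus $g(F+\delta)\ge y/p_j$. The update replaces $P$ by $P-(y/p_j)P_{-j}=P_{-j}\cdot(g-y/p_j)$, which is positive for $x>F+\delta$. Its largest root is therefore at most $F+\delta\le F+y+\kappa+12a^2$. ∎

*Proof of Theorem 1.* Fix a round $t$, and let $\mathbb E_t$ denote expectation conditional on the past and on $y_t$. Write $\tau=\tau_t$, $G=G_t$ and $D=D_t=\{i:a_i>1/4\}$. We track the potential in three steps.

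**Step 1: the importance-weighted update.** Let $G'=G_{t+1}-\mathbf 1_D$. If $I_t=j\notin D$, Lemma 10 gives
$$F(G',\tau)-y_{t,j}\le F+\kappa_j+12a_j^2.$$
If $I_t=j\in D$, then $G'=G$, and the left side is at most $F+1\le F+\kappa_j+16a_j^2$. By (3) and Lemma 7(iii),
$$\mathbb E_t[F(G',\tau)-y_{t,I_t}]\le F+\gamma+16h_K^2/\tau.\tag{9}$$
In both cases, $F(G',\tau)\ge F-1$.

**Step 2: the arms far behind.** For $s\in[0,1]$, let $G^s=G'+s\mathbf 1_D$. The potential is increasing in each coordinate, so every $i\in D$ satisfies
$$F(G^s,\tau)-G_i^s\ge(F-1)-(G_i+1)>\frac\tau4-2\ge\frac\tau5.$$
Applying Lemma 7(iii) at $G^s$ gives
$$\frac{d}{ds}F(G^s,\tau)=\sum_{i\in D}\partial_iF(G^s,\tau)\le\frac{25h_K^2}{\tau}.$$
Hence
$$F(G_{t+1},\tau)\le F(G',\tau)+25h_K^2/\tau.\tag{10}$$

**Step 3: the passage of time.** We have $\sqrt{\tau+1}-\sqrt\tau\ge\frac12\tau^{-1/2}-\frac18\tau^{-3/2}$. By (8) and Lemma 9,
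$$F(G,\tau+1)\ge\langle p,G\rangle+\sqrt{\tau+1}\,\Phi(p)=F+(\sqrt{\tau+1}-\sqrt\tau)\Phi(p)\ge F+\gamma-\frac{h_K^2}{\tau}.\tag{11}$$

Combining (9)–(11), and using $\tau_{t-1}=\tau_t+1$, we obtain
$$\mathbb E_t[F(G_{t+1},\tau_t)-y_{t,I_t}]\le F(G_t,\tau_{t-1})+42h_K^2/\tau_t.$$
All terms are integrable, because $F$ is Lipschitz in $G$ and $\mathbb E_t|G_{t+1,i}-G_{t,i}|\le1$. Summing over $t$ and using $F(G,\tau)\ge G_i$ gives
$$\mathbb E\,G_{T+1,i}-\mathbb E\sum_ty_{t,I_t}\le F(-2B,\tau_0)+42h_K^2L.$$

Since $\mathbb E_t[G_{t+1,i}-G_{t,i}]\ge y_{t,i}$, the left side is at least $2(\mathrm{Reg}_i-B_i)$. By Lemma 7(i) and (ii),
$$F(-2B,\tau_0)\le F(-2B,T)+h_K\sqrt{20K+1}\le F(-2B,T)+9K.$$
Finally, $F(-2B,T)=2F(-B,T/4)$ and $h_K^2\le4K$. Dividing by two completes the proof. ∎

## Appendix C. Proof of Theorem 2

We first construct the rewards for one round. Suppose a hidden arm $J$ has law $q$. Given $J=i$, let arm $j$ have a reward $y_j\in\{-1,1\}$ with mean $m_{ij}$. Let $q^{(j)}$ denote the posterior of $J$ after observing $y_j$.

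**Lemma 11.** *Let $\tau>0$ and let $q$ have positive entries. There are means $m_{ij}\in[-\frac12,\frac12]$ such that, for every arm $j$,*
$$\mathbb E[y_J-y_j]\ \ge\ \sqrt{\tau+1}\,\Phi(q)-\sqrt\tau\,\mathbb E\,\Phi(q^{(j)})-\frac{h_K^2}\tau.$$

*Proof.* By Lemma 9(iv), choose $G$ with $p=\nabla F(G,\tau)=q$. We use the notation of Appendix A at $(G,\tau)$.

**Construction.** For each arm $j$, take $\psi$ and $f$ on the tree $\mathcal T_j$, and set
$$\lambda_j:=\frac1{1+4a_j^2},\qquad \mu_v:=\lambda_j(2f_v-a_j-\gamma),\qquad m_{ij}:=\frac1{q_i}\sum_{v:\ell(v)=i}\psi_v^2\mu_v.$$
By Lemma 8, $|\mu_v|\le\varepsilon_j:=2a_j\lambda_j\le\frac12$. Since $\psi$ has marginal $q$, each $m_{ij}$ is an average of values $\mu_v$, so $|m_{ij}|\le\frac12$. We will also use
$$1-\varepsilon_j^2\ge1-4a_j^2\lambda_j=\lambda_j,\qquad 1-\lambda_j=\frac{4a_j^2}{1+4a_j^2}\le a_j.\tag{12}$$

**Regret.** Only the root of $\mathcal T_j$ has last entry $j$. Hence, by Lemma 8,
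$$m_{jj}=\mu_o=\lambda_j\kappa_j,\qquad \bar\mu:=\mathbb E\,y_j=\sum_v\psi_v^2\mu_v=-\lambda_j\kappa_j.$$
Using (3), (12), $\kappa_i\le a_i$ and Lemma 7(iii), we obtain
$$\mathbb E[y_J-y_j]=\sum_iq_i\lambda_i\kappa_i+\lambda_j\kappa_j\ \ge\ \gamma+\lambda_j\kappa_j-\frac{h_K^2}\tau.\tag{13}$$

**Information.** Fix $j$. The outcome $y_j=y$ has probability $(1+y\bar\mu)/2$. By Bayes' rule, the resulting posterior has entries $q_i(1+ym_{ij})/(1+y\bar\mu)$. This is the marginal of the unit vector
$$\xi_v^y:=\psi_v\sqrt{\frac{1+y\mu_v}{1+y\bar\mu}}.$$
Lemma 9(ii) therefore gives
$$\mathbb E\,\Phi(q^{(j)})\ge2\sum_{uv}\psi_u\psi_v\,\beta_{uv},\qquad \beta_{uv}:=\frac12\sum_{y=\pm1}\sqrt{(1+y\mu_u)(1+y\mu_v)}.$$

For $|\mu|\le1$, the numbers $\sqrt{(1+\mu)/2}$ and $\sqrt{(1-\mu)/2}$ are the cosine and sine of $\frac\pi4-\frac12\arcsin\mu$. Thus $\beta_{uv}=\cos\frac{\arcsin\mu_u-\arcsin\mu_v}2$. By $1-\cos w\le w^2/2$, the mean value theorem and (12),
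$$1-\beta_{uv}\le\frac{(\mu_u-\mu_v)^2}{8(1-\varepsilon_j^2)}=\frac{\lambda_j^2(f_u-f_v)^2}{2(1-\varepsilon_j^2)}\le\frac{\lambda_j}2(f_u-f_v)^2.$$
Since $\Phi(q)=2\sum_{uv}\psi_u\psi_v$ by Lemma 9(iii), Lemma 8 yields
$$\sqrt\tau\,\big(\Phi(q)-\mathbb E\,\Phi(q^{(j)})\big)\le\lambda_j\sqrt\tau\sum_{uv}\psi_u\psi_v(f_u-f_v)^2=\lambda_j\kappa_j.\tag{14}$$

Finally, $(\sqrt{\tau+1}-\sqrt\tau)\Phi(q)\le\Phi(q)/(2\sqrt\tau)=\gamma$. Adding this to (14) and comparing with (13) proves the lemma. ∎

*Proof of Theorem 2.* Draw $J$ from $q_1:=\nabla F(-2B,T)$. In round $t$, the adversary proceeds as follows.

1. It takes the means of Lemma 11 for $(q_t,\tau_t)$.
2. It draws $y_{t,j}\in\{-1,1\}$ with mean $m_{Jj}$, independently over $j$, and sets $x_{t,j}=(1+y_{t,j})/2$.
3. After the round, it updates $q_t$ to $q_{t+1}$ by Bayes' rule, using only $(I_t,y_{t,I_t})$.

Every $q_t$ has positive entries, because $|m_{ij}|\le\frac12$. Given the learner's past observations, its next action is independent of $J$. Hence $q_t$ is the conditional law of $J$ given those observations and $I_t$. We may therefore apply Lemma 11 conditionally, with $j=I_t$, and sum over $t$:
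$$\mathbb E\sum_t(y_{t,J}-y_{t,I_t})\ge\sqrt{\tau_0}\,\Phi(q_1)-\sqrt{\tau_T}\,\mathbb E\,\Phi(q_{T+1})-h_K^2L\ge\sqrt T\,\Phi(q_1)-9K-4KL.$$
The last step uses $\Phi\le h_K$ and $h_K\sqrt{20K+1}\le9K$.

By Lemma 9(iii), $\sqrt T\,\Phi(q_1)=F(-2B,T)+2\,\mathbb E B_J$. Dividing by two gives
$$\mathbb E\Big[\sum_t(x_{t,J}-x_{t,I_t})-B_J\Big]\ge F(-B,T/4)-5K-2KL.$$
The same inequality holds conditionally on $J=i$ for some arm $i$. Fixing $J=i$ in the construction gives the required adaptive adversary. ∎

## Appendix D. Proofs for Sections 5.2 and 5.3

### D.1 Proof of Corollary 3

The inequality follows from Theorems 1 and 2 with $B=0$, since $F(0,T/4)=\frac12h_K\sqrt T$. When $T/K\to\infty$, the error is $o(\sqrt{KT})$, whereas $h_K\ge\sqrt{K/2}$ by Lemma 7(ii). The last statement uses the classical limit $h_K/\sqrt K\to2$ (Szegő, 1975, Section 6.32). ∎

### D.2 Proof of Corollary 4

By Theorems 1 and 2 and (2), $V_T(\sqrt T\,b)/\sqrt T\to F(-b,1/4)$. Thus $b$ is achievable exactly when $F(-b,1/4)\le0$. The sums in the corollary are the values $P_S(0)$ at $(G,\tau)=(-b,1/4)$.

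If $F\le0$, then no $P_S$ has a positive root by Lemma 6, so every $P_S(0)$ is nonnegative. Conversely, suppose every $P_S(0)$ is nonnegative. By (1), all Taylor coefficients of the monic polynomial $P$ at zero are then nonnegative, so $P$ has no positive root. ∎

### D.3 Proof of Proposition 5

**Part (i).** We may assume $T\ge K$. Let $Z_i(n)$ be the sum of the first $n$ rewards observed from arm $i$. The learner pulls each arm once. Afterwards, it pulls an arm maximizing $(Z_i(n_i)+c)/n_i$, where $n_i$ is the current number of pulls of arm $i$.

Let $*$ be an optimal arm, with mean $\mu^*$, and let $\theta=\inf_{n\ge1}(Z_*(n)+c)/n$. For $s>0$, Hoeffding's lemma shows that $\exp\big(8s\,(n(\mu^*-s)-Z_*(n))\big)$ is a supermartingale in $n$. Ville's inequality gives $\mathbb P(\theta<\mu^*-s)\le e^{-8cs}$. Hence $\mathbb E\theta\ge\mu^*-1/(8c)$.

Let $N_i$ be the final number of pulls of arm $i$. If $N_i\ge2$, its index was at least $\theta$ at its last pull, so
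$$Z_i(N_i)\ge Z_i(N_i-1)\ge\theta(N_i-1)-c.$$
This also holds when $N_i=1$. The total reward is therefore at least $\theta(T-K)-cK$, and the regret is at most $K+T/(8c)+cK$. Choosing $c=\sqrt{T/(8K)}$ proves the claim.

**Part (ii).** The upper bound follows from Corollary 3. For the lower bound, we use the construction of Auer et al. (2002) with a time-varying gap $\epsilon_t=\frac12\sqrt{K/\tau_t}$.

Under $\mathbb P_0$, the rewards are independent Bernoulli variables, with mean $(1-\epsilon_t)/2$ in round $t$. Under $\mathbb P_i$, arm $i$ instead has mean $(1+\epsilon_t)/2$. The Kullback–Leibler divergence between these two Bernoulli laws is
$$\epsilon_t\ln\frac{1+\epsilon_t}{1-\epsilon_t}\le\frac{2\epsilon_t^2}{1-\epsilon_t^2}\le\frac K{2(T-t+1)}.$$
Consider the history up to the choice of $I_t$. By the chain rule, the divergence from $\mathbb P_0$ to $\mathbb P_i$ on this history, averaged over $i$, is at most $\frac12\ln\frac T{T-t+1}$.

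Let $w_t=\frac1K\sum_i\mathbb P_i(I_t\ne i)$. Write $\mathrm{kl}$ for the binary divergence and $\mathsf H$ for the binary entropy. Data processing and convexity give
$$\frac12\ln\frac T{T-t+1}\ge\mathrm{kl}\Big(\frac1K,1-w_t\Big)\ge\Big(1-\frac1K\Big)\ln\frac1{w_t}-\mathsf H(1/K).$$

Fix $\eta\in(0,1)$. As $K\to\infty$ and $T/K\to\infty$, uniformly over $t\le(1-\eta)T$,
$$w_t\ge(1-o(1))\sqrt{\frac{T-t+1}T},\qquad \epsilon_t=\frac{1-o(1)}2\sqrt{\frac K{T-t+1}}.$$
The regret against arm $i$ under $\mathbb P_i$, averaged over $i$, is therefore
$$\sum_t\epsilon_tw_t\ge\big(1-\eta-o(1)\big)\tfrac12\sqrt{KT}.$$
Letting $\eta\to0$ completes the proof. ∎
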